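# An elementary proof of asymptotic normality for a selective neutrality statistic

Claude

*Autonomous unpublished manuscript*

**Abstract:** A basic measure of polymorphism in a sample of $n$ sequences with $K$ sites is $\mathcal T_2$, the average proportion of sites at which two sequences differ. Pinheiro, Pinheiro and Kiihl (2008) built a test of selective neutrality on its asymptotic normality as $n$, $K$ or both increase, with mixing along the sites when $K$ is large. Their proof has three cases, each resting on a different central limit theorem. We obtain all three from one inequality for characteristic functions, which we prove from first principles. The mixing coefficients need only be summable.

## 1. Introduction

Pairwise nucleotide differences underlie many procedures in statistical genetics. They enter the neutrality test of Tajima [15] and, as Hamming distances, the homogeneity tests of Pinheiro et al. [11, 12]. Pinheiro, Pinheiro and Kiihl [10] proposed to test neutrality by their average $\mathcal T_2$ alone. The main theorem of [10] is that $\mathcal T_2$ is asymptotically normal when the number of sequences, the number of sites, or both are large.

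The proof in [10] treats three regimes separately. For finite $K$ it invokes the central limit theorem of Hoeffding [4]. When $n$ and $K$ both grow, it combines Hoeffding's decomposition, a fourth moment bound for mixing sums and Liapounov's condition. For bounded $n$ it invokes the central limit theorem for mixing variables of Withers [17]. Recent work on related statistics (Bordin et al. [3]) still rests on Hoeffding's decomposition and on Withers' theorem.

We give one argument for all regimes, whose only outside limit theorem is Lévy's continuity theorem. When all sequences but one are frozen, $\mathcal T_2$ is a sum of single-site functions of the remaining one. We can therefore cut the sequences into independent blocks, one sequence at a time, at a small cost in the characteristic function. Each block is then handled by a Taylor expansion that is uniform in $n$.

The devices involved are classical. Comparing characteristic functions over adjacent blocks of fixed length is the method of Newman [9] for associated variables; Arab and Oliveira [1] carry it to another notion of weak dependence. Telescoping against mixing coefficients appears in Rio [13], and replacement one variable at a time is due to Lindeberg [7]. The estimate within a block is the method of Stein [14], in the characteristic function form of Tikhomirov [16] and with the two-stage deletion of Barbour et al. [2], which Liu [8] also applies to dependent $U$-statistics. What we add is their combination, which makes the distinction between regimes unnecessary.

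Section 2 recalls the test, and Section 3 states the theorem. The proof occupies Section 4. Section 5 applies the theorem to the test and to an example, and Section 6 concludes.

## 2. The test of Pinheiro, Pinheiro and Kiihl

Let $\mathbf X_i=(X_{i1},\dots,X_{iK})'$, $i=1,\dots,n$, with $n\ge2$, be independent and identically distributed sequences over a finite alphabet. Different sites may have different distributions. Put

$$
D_{ij}=\frac1K\sum_{k=1}^K\mathbb I(X_{ik}\ne X_{jk}),\qquad
\mathcal T_2=\binom n2^{-1}\sum_{i<j}D_{ij},\qquad
\mathcal H_K=E\mathcal T_2 . \tag{2.1}
$$

In [10], neutrality is the hypothesis $H_0:\mathcal H_K=\theta_0$, where the constant $\theta_0$ is determined by the nucleotide probabilities at the non-segregating sites.

Let $\sigma_1^2=\operatorname{Var}E(D_{12}\mid\mathbf X_1)$ and

$$
\sigma_2^2=\operatorname{Var}\{D_{12}-E(D_{12}\mid\mathbf X_1)-E(D_{12}\mid\mathbf X_2)\}=\operatorname{Var}D_{12}-2\sigma_1^2 .
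$$

Each $D_{ij}$ has covariance $\sigma_1^2$ with $2(n-2)$ other terms and is independent of the rest. Hence

$$
\tau^2:=\frac{nK}{4}\operatorname{Var}\mathcal T_2=K\sigma_1^2+\frac{K\sigma_2^2}{2(n-1)} . \tag{2.2}
$$

## 3. The limit law under mixing along the sites

Limits are taken along any sequence of models, in which $n$, $K$ and the law of $\mathbf X_1$ may all vary. We assume that there is one sequence $\alpha(d)\ge0$, common to these models, such that

$$
\sum_{d\ge1}\alpha(d)<\infty\quad\text{and}\quad |P(A\cap A')-P(A)P(A')|\le\alpha(l-k) \tag{3.1}
$$

whenever $k<l$, $A\in\sigma(X_{11},\dots,X_{1k})$ and $A'\in\sigma(X_{1l},\dots,X_{1K})$.

This covers the geometric rate used in [10] and all summable polynomial rates. If $K$ is bounded by $K_0$, it allows arbitrary dependence among sites: take $\alpha(d)=\mathbb I(d<K_0)$.

**Theorem.** *Assume (3.1). If $nK\to\infty$ and $\liminf\tau>0$, then*

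$$
\frac{\mathcal T_2-\mathcal H_K}{\sqrt{\operatorname{Var}\mathcal T_2}}\xrightarrow{D}N(0,1). \tag{3.2}
$$

*In particular, under the nondegeneracy condition $\liminf K\sigma_1^2>0$, (3.2) holds as $n\to\infty$ and/or $K\to\infty$. Under that condition, whatever the behavior of $K$, we also have*

$$
\sqrt n\,\frac{\mathcal T_2-\mathcal H_K}{2\sigma_1}\xrightarrow{D}N(0,1)\quad\text{as }n\to\infty. \tag{3.3}
$$

This is the result in displays (4.8) and (4.10) of [10] and the paragraph following them, with the scaling made consistent. The factor $\sqrt{nK}/(2\sigma_1)$ printed in (4.10) there requires $\sigma_1^2$ to be read as our $K\sigma_1^2$. That quantity is treated in [10] as being of order one, which is the nondegeneracy condition above. For fixed $K$ and a fixed law, the condition is simply $\sigma_1>0$. Section 5 shows that it cannot be dropped, and that bounded $n$ requires the scaling (3.2).

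## 4. Asymptotics of the test statistic

We work with

$$
W=\frac{nK}{2}(\mathcal T_2-\mathcal H_K)=\frac1{n-1}\sum_{i<j}\sum_{k=1}^K\{\mathbb I(X_{ik}\ne X_{jk})-P(X_{1k}\ne X_{2k})\}, \tag{4.1}
$$

whose variance is $s^2=nK\tau^2$. Fix an integer $m\ge1$ and cut the sites into consecutive blocks of length $m$, the last possibly shorter. By dominated convergence,

$$
\varepsilon_m:=\sum_{d\ge1}\min(1,d/m)\,\alpha(d)\longrightarrow0\quad\text{as }m\to\infty .
$$

Let $\mathbf X_1^*,\dots,\mathbf X_n^*$ be a second i.i.d. sample, independent of the first, in which each block keeps its original law but different blocks are independent. Let $W^*$ be (4.1) computed from this sample. It has mean zero, and we denote its variance by $s_*^2$. We compare $W$ with $W^*$, and then $W^*$ with a normal variable. Throughout, $u$ is real and $\operatorname{Cov}(Y,Z)=E(YZ)-EY\,EZ$, also for complex variables.

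*Cutting the sequences.* If $Y$ is a function of the sites of $\mathbf X_1$ up to $k$, and $Z$ of those from $l>k$ on, then

$$
|\operatorname{Cov}(Y,Z)|\le16\,\alpha(l-k)\|Y\|_\infty\|Z\|_\infty . \tag{4.2}
$$

This is the usual covariance inequality (see Ibragimov [5]). For real variables it holds with constant 4, because $\operatorname{Cov}(Y,Z)=\iint\operatorname{Cov}\{\mathbb I(Y>y),\mathbb I(Z>z)\}\,dy\,dz$, the integral being over $|y|\le\|Y\|_\infty$, $|z|\le\|Z\|_\infty$. Separating real and imaginary parts gives 16.

Take any functions $g_k$ with values in $[0,1]$ and put $F_k=\exp\{\mathrm iug_k(X_{1k})\}$, so that $|F_k|=1$ and $|F_k-1|\le|u|$. For a block $\{a,\dots,r\}$, we telescope on both sides of its right end:

$$
F_a\cdots F_r=1+\sum_{k=a}^rF_a\cdots F_{k-1}(F_k-1),\qquad
F_{r+1}\cdots F_K=1+\sum_{l=r+1}^K(F_l-1)F_{l+1}\cdots F_K .
$$

Applying (4.2) to each pair of summands gives

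$$
|E(F_a\cdots F_K)-E(F_a\cdots F_r)\,E(F_{r+1}\cdots F_K)|\le16u^2\sum_{k=a}^r\sum_{l=r+1}^K\alpha(l-k).
$$

We detach the blocks in this way from left to right. The factors already detached have modulus at most one, so the errors add, and each pair $k<l$ lying in different blocks is counted once. At most $K\min(1,d/m)$ such pairs have $l-k=d$, since there are fewer than $K/m$ cuts and each separates at most $d$ of them. Therefore

$$
\Big|Ee^{\mathrm iu\sum_kg_k(X_{1k})}-Ee^{\mathrm iu\sum_kg_k(X^*_{1k})}\Big|\le16K\varepsilon_mu^2 . \tag{4.3}
$$

When all sequences except the $i$th are held fixed, (4.1) equals a constant plus $\sum_kg_k(X_{ik})$, where $g_k(c)\in[0,1]$ is the fraction of the other sequences that do not carry $c$ at site $k$. We replace $\mathbf X_i$ by $\mathbf X_i^*$ for $i=1,\dots,n$ in turn, each time using (4.3) conditionally on the other sequences. This yields

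$$
|Ee^{\mathrm iuW}-Ee^{\mathrm iuW^*}|\le16nK\varepsilon_mu^2 . \tag{4.4}
$$

Both variables are centered and bounded. Dividing by $u^2$ and letting $u\to0$, we get

$$
|s^2-s_*^2|\le32nK\varepsilon_m . \tag{4.5}
$$

*A single block.* A block of $b$ sites contributes to $W^*$ the term $V=(n-1)^{-1}\sum_{i<j}\xi_{ij}$. Here $\xi_{ij}$ is the centered number of differences between $\mathbf X_i^*$ and $\mathbf X_j^*$ in the block, so $|\xi_{ij}|\le b$. Write $v=\operatorname{Var}V$ and $\psi(u)=Ee^{\mathrm iuV}$.

For a set $I$ of indices, let $V_I$ be $V$ with every term involving an index in $I$ deleted. Then $V_I$ is independent of $(\mathbf X_i^*)_{i\in I}$, and $|V-V_I|\le b|I|$. Put $\Delta=V-V_{\{1,2\}}$. By symmetry, and because $\xi_{12}$ is centered and independent of $V-\Delta$,

$$
v=\frac n2E(\xi_{12}\Delta),\qquad
\psi'(u)=\frac{\mathrm in}2E(\xi_{12}e^{\mathrm iuV})=\frac{\mathrm in}2E\{\xi_{12}(1-e^{-\mathrm iu\Delta})e^{\mathrm iuV}\}.
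$$

Since $|1-e^{-\mathrm ix}-\mathrm ix|\le x^2/2$ and $|\Delta|\le2b$, it follows that

$$
|\psi'(u)+uv\psi(u)|\le nb^3u^2+\frac{n|u|}2\,|\operatorname{Cov}(\xi_{12}\Delta,e^{\mathrm iuV})| . \tag{4.6}
$$

Now $\Delta$ consists of $2n-3$ terms $\xi_{ij}/(n-1)$. For each of them, $I=\{1,2,i,j\}$ has at most three elements, and

$$
|\operatorname{Cov}(\xi_{12}\xi_{ij},e^{\mathrm iuV})|=|\operatorname{Cov}(\xi_{12}\xi_{ij},e^{\mathrm iuV}-e^{\mathrm iuV_I})|\le2b^2\cdot3b|u| .
$$

The covariance in (4.6) thus has modulus at most $12b^3|u|$, and the right side of (4.6) is at most $7nb^3u^2$. Integrating the derivative of $e^{vu^2/2}\psi(u)$, we find

$$
|\psi(u)-e^{-vu^2/2}|=\Big|\int_0^ue^{-v(u^2-w^2)/2}\{\psi'(w)+wv\psi(w)\}\,dw\Big|\le3nb^3|u|^3 . \tag{4.7}
$$

*Conclusion.* The blocks contribute independently to $W^*$, and their lengths satisfy $\sum b^3\le Km^2$. As $|\prod z_j-\prod z_j'|\le\sum|z_j-z_j'|$ in the closed unit disc, (4.7) gives

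$$
|Ee^{\mathrm iuW^*}-e^{-s_*^2u^2/2}|\le3nKm^2|u|^3 .
$$

By (4.5), $|e^{-s_*^2u^2/2}-e^{-s^2u^2/2}|\le16nK\varepsilon_mu^2$. We add these two bounds to (4.4) and set $u=t/s$. For all $n\ge2$, $K\ge1$, $m\ge1$ and real $t$, provided $\tau>0$,

$$
\big|Ee^{\mathrm itW/s}-e^{-t^2/2}\big|\le\frac{32\,\varepsilon_m\,t^2}{\tau^2}+\frac{3m^2|t|^3}{\tau^3\sqrt{nK}} . \tag{4.8}
$$

Let $nK\to\infty$ with $m$ fixed, and then let $m\to\infty$. Lévy's continuity theorem gives (3.2). The nondegenerate case is included because $\tau^2\ge K\sigma_1^2$, by (2.2).

It remains to change the scaling. For $n=2$ and $m=1$ we have $W=K(D_{12}-\mathcal H_K)$, while $W^*$ is a sum of $K$ independent centered indicators. So (4.5) shows that

$$
K(2\sigma_1^2+\sigma_2^2)=K\operatorname{Var}D_{12}\le\tfrac14+64\varepsilon_1 . \tag{4.9}
$$

If $n\to\infty$ and $\liminf K\sigma_1^2>0$, then (2.2) and (4.9) give $\tau^2/(K\sigma_1^2)\to1$, and (3.3) follows from (3.2). ∎

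## 5. Applications

We first consider the test itself. Let $T_n=(\mathcal T_2-\theta_0)/\sqrt{\operatorname{Var}\mathcal T_2}$. Since $\Phi$ is continuous, the distribution functions in (3.2) converge uniformly. Under the conditions for (3.2), therefore,

$$
P(T_n>q)=1-\Phi\Big(q-\frac{\sqrt{nK}\,(\mathcal H_K-\theta_0)}{2\tau}\Big)+o(1). \tag{5.1}
$$

The test that rejects for $T_n>q$ has asymptotic size $1-\Phi(q)$. By (2.2) and (4.9), $\tau$ is bounded, so the power tends to one whenever $\sqrt{nK}(\mathcal H_K-\theta_0)\to\infty$. Formula (5.1) also gives the power against Pitman alternatives, which lie at distance of order $(nK)^{-1/2}$. The left-sided and two-sided tests are treated in the same way.

Our second application explains the form of the theorem. Suppose that the sites are independent and that each carries one of two nucleotides, with probabilities $p$ and $1-p$. Direct computation gives

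$$
K\sigma_1^2=p(1-p)(1-2p)^2,\qquad K\sigma_2^2=4p^2(1-p)^2 .
$$

Fix $n$ and $p\notin\{0,\frac12,1\}$, and let $K\to\infty$. By (2.2) and (3.2), the ratio in (3.3) has a normal limit with variance

$$
1+\frac{2p(1-p)}{(n-1)(1-2p)^2}>1 .
$$

Thus $2\sigma_1/\sqrt n$ cannot replace the exact standard deviation when $n$ is bounded.

Next let $p=1/(nK)$, with $nK\to\infty$. Then $\sigma_1>0$ once $nK>2$, but $P(\mathcal T_2=0)\ge(1-p)^{nK}\to e^{-1}$. No standardization of $\mathcal T_2$ can then converge to $N(0,1)$, so positivity of $\sigma_1$ in each model is not enough.

## 6. Conclusions

The single inequality (4.8) gives the asymptotic normality of $\mathcal T_2$ for many sequences, for many sites, and for both, with no restriction on their relative growth. Its proof needs no fourth moments, no gaps between blocks and no previously known central limit theorem. It allows any dependence when $K$ is bounded, and nonstationary sites with summable mixing coefficients otherwise. We have not reproved the Berry–Esséen rates that [10] quotes from Korolyuk and Borovskikh [6] and Tikhomirov [16]; they are separate results and play no part in the limit theorem.
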